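# Monotone Polynomial Complementarity: Solvability, Residual Bounds and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic theory of the monotone linear complementarity problem is extended to polynomial mappings of arbitrary degree $d$ that are monotone on all of $R^n$. Such a problem is solvable whenever it is feasible, and its solution set is a polyhedron. The distance to that set obeys a global residual bound with exponent $1/(d+1)$, independent of $n$. For integer data, a deterministic algorithm decides solvability and finds a point within distance $\varepsilon$ of a solution, in time polynomial in $n$, $d$, the length of the coefficients and $\log(1/\varepsilon)$. No constraint qualification and no bound on a solution are assumed. If the mapping is monotone only on the nonnegative orthant, even approximate solutions may need exponentially many digits. Nevertheless, when its monomials are listed explicitly, a dual problem yields in polynomial time an approximation to the threshold at which a uniform shift of the mapping makes the problem solvable. The same method approximates the infimum of the maximum of any number of explicitly given convex polynomials in polynomial time.

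## 1. Introduction

Our subject is the problem of finding $x\in R^n$ with

$$F(x)\ge 0,\quad x\ge 0,\quad xF(x)=0 \qquad\text{(NCP)}\tag{1.1}$$

when $F$ is monotone and its components are polynomials of degree at most $d$, where $d\ge1$. For general $F$, Mangasarian and Solodov [13] showed that the solutions are the zeros of the nonnegative implicit Lagrangian

$$M(x,\alpha):=xF(x)+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\Big),\quad \alpha>1.\tag{1.2}$$

For differentiable $F$ monotone on $R^n$ they also developed a duality theory. They ended by asking what these tools could yield in computation, and whether they lead to residual bounds like those of the linear case.

The linear case sets the standard. If $F$ is affine and monotone, then a feasible problem is solvable [4], and a solution can be found in polynomial time [9]. Moreover, the distance from any $x$ to a nonempty solution set $\bar X$ is at most a constant times $s(x)+s(x)^{1/2}$ [12], where

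$$s(x):=\big\|\big(xF(x),\,-F(x),\,-x\big)_+\big\|.\tag{1.3}$$

Much less is known for nonlinear $F$. Megiddo [14] found a feasible quadratic problem, monotone on the orthant, with no solution. The usual existence theorems require strict feasibility, coercivity, or conditions on the terms of highest degree [5, 6]. The general error bounds for polynomial problems have exponents that are exponentially small in $n$ [10]. Cutting plane methods [15] need a ball known to contain a solution, and general algebraic estimates give only a doubly exponential radius.

We show that the linear theory extends to every degree under the monotonicity assumption of the duality theory of [13], that is, monotonicity on $R^n$. Feasibility implies solvability (Theorem 3.1), and then

$$\operatorname{dist}(x,\bar X)\le c\big(s(x)+s(x)^{1/(d+1)}\big)\qquad\forall x\in R^n\tag{1.4}$$

(Theorem 3.2). On bounded sets the distance is also at most a constant times $M(x,\alpha)^{1/(2d)}$ (Theorem 3.3). For integer data, solvability can be decided exactly, and a solution approximated in distance, in polynomial time (Theorem 4.2). For explicitly given mappings that are monotone only on the orthant, solvability can still be decided in polynomial time up to an arbitrarily small shift of $F$ (Corollary 5.6).

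The closest earlier work concerns gradient mappings. Attainment of the minimum in convex polynomial programs is proved in [2]. Slot, Steurer and Wiedmer [18] recently gave the first polynomial-time algorithm for approximately minimizing one convex polynomial over a polyhedron. They split off the directions in which the polynomial is linear and bound the rest below by a strongly convex quadratic. Theorems 2.1(ii) and 2.2 are modeled on that splitting, but must be proved without an objective function.

Monotone polynomial mappings form a much larger class than gradients. For example, every cubic mapping whose coefficients are close enough to those of $(1+\|x\|^2)x$ is monotone on $R^n$. Corollary 4.3 recovers polynomial-time convex polynomial minimization, and Corollary 5.7 treats arbitrarily many convex polynomial inequalities.

Section 2 contains the structural results. Section 3 derives existence and residual bounds from them, and Section 4 gives the algorithm. Section 5 deals with monotonicity on the orthant. Section 6 lists some open questions.

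We now fix notation. Scalar products are written by juxtaposition, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones, and $z_+$ is the componentwise positive part of $z$. The NCP is *feasible* if $F(x)\ge0$ for some $x\ge0$. Put

$$D(x,y):=(x-y)(F(x)-F(y)),\qquad S(x):=\tfrac12\big(\nabla F(x)+\nabla F(x)^T\big).$$

The mapping $F$ is *monotone* on a set if $D(x,y)\ge0$ for all $x,y$ in the set. On $R^n$ or $R^n_+$ this means that $S(x)$ is positive semidefinite there. Define

$$Q:=\int_{[0,1]^n}S(z)\,dz,\qquad U:=\ker Q,\tag{1.5}$$

and let $\Pi$ be the orthogonal projection onto $U^\perp$, the range of $Q$.

We say that $F$ has *size* $L\ge2$ if $n,d\le L$ and its coefficients are integers whose absolute values sum to at most $2^L$. A quantity is then *moderate* if its magnitude is at most $2^{p(L)}$ for a universal polynomial $p$. The letter $c$ denotes positive constants, depending only on $F$ unless stated otherwise, which may change from line to line. When $F$ has size $L$, all constants $c$ outside Theorem 3.3 are moderate. This is because each arises from a bounded number of uses of the following standard facts.

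(a) If $p(t)=\sum p_kt^k$ has degree at most $d$ and $T>0$, interpolation at equally spaced nodes gives

$$\sum_k|p_k|T^k\le\gamma\max_{0\le t\le T}|p(t)|,\qquad \gamma:=(d+1)(2d)^d.\tag{1.6}$$

(b) (Hoffman's bound [8].) The distance from $x$ to a nonempty set $\{y\mid Ay\le b\}$ is at most $c_A\|(Ax-b)_+\|$, where $c_A$ does not depend on the real vector $b$. For rational $A$ of length polynomial in $L$, the constant $c_A$ is moderate [16, Chapter 10].

(c) For a positive semidefinite rational matrix of length polynomial in $L$, the reciprocals of the positive eigenvalues are moderate. Indeed, after denominators are cleared, the product of these eigenvalues is a positive integer. This applies to $Q$, because $2(2d)!\,Q$ is an integer matrix. The matrix $\Pi$ is also rational of polynomial length.

(d) $F$ and $\nabla F$ are moderate on a ball of moderate radius about the origin.

## 2. Properties of Monotone Polynomial Mappings

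We begin with the directions in which the symmetric part of the Jacobian vanishes.

**2.1 Theorem** Let the polynomial mapping $F$ be monotone on $R^n_+$.

(i) A vector $u$ lies in $U$ if and only if $S(x)u=0$ for all $x\in R^n$. If $u\in U$ and $u\ge0$, then $uF(x)$ is concave on $R^n_+$.

(ii) If $F$ is monotone on $R^n$, then

$$F(x)=q+Kx+G(x),\qquad G(x)=G(\Pi x)\in U^\perp,\tag{2.1}$$

where $q:=F(0)$, $K$ is the skew-symmetric part of $\nabla F(0)$, and $G$ is monotone on $R^n$.

**Proof** (i) If $Qu=0$, the nonnegative function $uS(z)u$ has integral zero over the unit cube. Hence $S(z)u=0$ on the cube, and therefore everywhere, since it is a polynomial. The converse is clear.

Let $u\in U$, let $g(x):=uF(x)$, and write $\partial_u$ for the derivative in the direction $u$. Then

$$\nabla g=\nabla F^Tu=-\nabla F\,u=-\partial_uF.$$

Differentiating and taking symmetric parts gives $\nabla^2g=-\partial_uS$. Also $\partial_ug=uSu=0$, so $\nabla^2g$ is constant on lines parallel to $u$. Consequently

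$$S(x+tu)=S(x)-t\nabla^2g(x)\qquad\forall x\in R^n,\ t\in R.\tag{2.2}$$

If $x\ge0$ and $u\ge0$, letting $t\to\infty$ shows that $\nabla^2g(x)$ is negative semidefinite.

(ii) Now the left side of (2.2) is positive semidefinite for all $x$ and $t$, so $\nabla^2g=0$. Thus $\nabla F(x)u=-\nabla F(x)^Tu$ is constant, and its value at $x=0$ is $Ku$. The mapping $G(x):=F(x)-q-Kx$ therefore satisfies

$$\nabla G(x)u=\nabla G(x)^Tu=0\qquad\forall x\in R^n,\ u\in U.$$

Together with $G(0)=0$ this gives (2.1). Monotonicity of $G$ follows from skew symmetry of $K$. $\square$

The next theorem is the main estimate. In all remaining directions, monotonicity is automatically uniform, with an exponent that does not involve $n$.

**2.2 Theorem** Let the polynomial mapping $F$ be monotone on $R^n$ and let $\rho\ge1$. There is a $\kappa>0$ such that

$$\kappa\,D(x,y)\ge\min\{a^2,a^{d+1}\},\qquad a:=\|\Pi(x-y)\|,\tag{2.3}$$

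for all $x\in R^n$ and $\|y\|\le\rho$. If $F$ has size $L$ and $\rho$ is moderate, then $\kappa$ is moderate.

**Proof** Assume $a>0$. By (2.1), replacing $x$ by $y+\Pi(x-y)$ does not change $D(x,y)$. So let $x=y+ah$, where $h$ is a unit vector in $U^\perp$. The polynomial

$$\varphi(t):=h\big(F(y+th)-F(y)\big)$$

is nondecreasing and vanishes at zero, and $D(x,y)=a\varphi(a)$.

Let $\lambda$ be the smaller of 1 and the least positive eigenvalue of $Q$. Let $A\ge1$ bound $\|F\|$ on the ball of radius $\rho+\sqrt n$ about the origin, and put

$$B:=12A(\rho+\sqrt n),\qquad t_0:=\frac{2\gamma B}{\lambda},\qquad T:=2t_0+\max_{\|w\|\le t_0+\sqrt n}\|F(w)\|.$$

We claim that $\varphi(T)>1$. Suppose not, and let $p:=y+Th$, so that $hF(p)\le1+A$. For any unit vector $w$, monotonicity between $p$ and $y+w$ gives

$$wF(p)\le T\,hF(p)-(Th-w)F(y+w)\le T(1+A)+(T+1)A.$$

Hence $\|F(p)\|\le4AT$.

Now take $z\in[0,1]^n$ and $0\le t\le t_0$. Monotonicity between $p$ and $z+th$ reads

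$$\big((T-t)h+y-z\big)\big(F(p)-F(z+th)\big)\ge0.$$

Since $T-t\ge T/2$ and $\|F(z+th)\|\le T$, it follows that

$$hF(z+th)\le hF(p)+\frac{2\|y-z\|}{T}(4AT+T)\le B.$$

Also $hF(z+th)\ge hF(z)\ge-A$. The polynomial $t\mapsto hF(z+th)$ is thus at most $B$ in absolute value on $[0,t_0]$. Its linear coefficient is $hS(z)h$, so (1.6) yields

$$hS(z)h\le\gamma B/t_0=\lambda/2.$$

Integration over the cube gives $hQh\le\lambda/2$, which is impossible for a unit vector in $U^\perp$. The claim is proved.

Finally, apply (1.6) to $\varphi$ on $[0,a]$, where its maximum absolute value is $\varphi(a)$. Because $\varphi$ has no constant term,

$$1<\varphi(T)\le\gamma\,\varphi(a)\max\{T/a,\ (T/a)^d\}.$$

This gives (2.3) with $\kappa=\gamma T^d$. $\square$

## 3. Solvability and Residual Bounds

Throughout this section $F$ is a polynomial mapping that is monotone on $R^n$, written as in (2.1). Note that

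$$xF(x)=qx+(\Pi x)G(\Pi x).\tag{3.1}$$

**3.1 Existence Theorem** The following are equivalent.

(i) The NCP is feasible.

(ii) The linear system $x\ge0$, $q+Kx+Qw\ge0$ has a solution $(x,w)$.

(iii) The NCP is solvable.

If they hold, there is a solution of norm at most $c$, and for some $z\in U^\perp$

$$\bar X=\{x\mid x\ge0,\ \ \Pi x=z,\ \ q+Kx+G(z)\ge0,\ \ qx+zG(z)\le0\}.\tag{3.2}$$

If they fail, then $s(x)\ge1/c$ for all $x\in R^n$.

**Proof** Clearly (iii) implies (i). Since $G(x)$ lies in the range of $Q$, (i) implies (ii).

Let (ii) hold. By Hoffman's bound it has a solution $(\hat x,\hat w)$ of norm at most $c$. Then $F(\hat x)=v+p$, where

$$v:=q+K\hat x+Q\hat w\ge0,\qquad p:=G(\hat x)-Q\hat w\in U^\perp.$$

For $0<\delta\le1$ the mapping $F(x)+\delta x$ is continuous and strongly monotone, so its complementarity problem has a solution $x_\delta$ [5]. This solution satisfies $(x_\delta-\hat x)(F(x_\delta)+\delta x_\delta)\le0$. With $a:=\|\Pi(x_\delta-\hat x)\|$ we obtain

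$$D(x_\delta,\hat x)+\frac\delta2\big(\|x_\delta\|^2-\|\hat x\|^2\big)\le(\hat x-x_\delta)F(\hat x)\le\hat xv+\|p\|a.$$

Theorem 2.2 now gives $a\le c$, and then $\delta\|x_\delta\|^2\le c$. Hence $\delta x_\delta\to0$ as $\delta\to0$. Along a subsequence, $\Pi x_\delta$ tends to some $z\in U^\perp$ with $\|z\|\le c$.

We have $F(x_\delta)\ge-\delta x_\delta$ and $x_\delta F(x_\delta)\le0$. By (2.1) and (3.1), the points $x_\delta$ of the subsequence satisfy the linear system in (3.2) with errors tending to zero. The right-hand sides for which a linear system is consistent form a closed set, so the system in (3.2) is consistent. By Hoffman's bound it has a solution of norm at most $c$.

By (2.1) and (3.1) again, the solutions of that system are exactly the solutions of the NCP with $\Pi x=z$. This proves (iii). Any two solutions $x,y$ of the NCP satisfy $D(x,y)=-xF(y)-yF(x)\le0$, so $\Pi x=\Pi y$ by Theorem 2.2. This proves (3.2).

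If (ii) fails, the Farkas lemma and Hoffman's bound give a vector $u$ with

$$u\ge0,\quad Qu=0,\quad K^Tu\le0,\quad qu=-1,\quad\|u\|\le c.$$

For every $x$ we have $uF(x)=-1+(K^Tu)x$. Therefore

$$1\le u(-F(x))_++(-K^Tu)(-x)_+\le c\,s(x).\qquad\square$$

Thus, for polynomial $F$, feasibility alone guarantees the solution that the Strong Duality Theorem 4.3 of [13] assumes.

The vector $z$ may be irrational. However, it enters (3.2) only through the right-hand side, so it does not affect the Hoffman constant. This is why the constant in the next theorem is moderate for integer data.

**3.2 Global Residual Bound Theorem** If the NCP is feasible, then (1.4) holds.

**Proof** Let $\bar x$ be a solution with $\|\bar x\|\le c$. For $x\in R^n$ write

$$s:=s(x),\qquad a:=\|\Pi x-z\|,\qquad b:=\|G(x)-G(z)\|,$$

$$D:=D(x,\bar x)=(\Pi x-z)(G(x)-G(z)).$$

We first estimate the violation of (3.2) by $x$. We have $q+Kx+G(z)=F(x)-(G(x)-G(z))$, and by (3.1)

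$$qx+zG(z)=xF(x)-D-z(G(x)-G(z))-(\Pi x-z)G(z)\le s+c(a+b).$$

Hoffman's bound therefore gives

$$\operatorname{dist}(x,\bar X)\le c(s+a+b).\tag{3.3}$$

Since $\bar x\ge0$ and $F(\bar x)\ge0$,

$$D=xF(x)-\bar xF(x)-xF(\bar x)\le cs.$$

By Theorem 2.2,

$$a\le c\big(s^{1/2}+s^{1/(d+1)}\big)\le c\big(s+s^{1/(d+1)}\big).$$

It remains to bound $b$. If $a\le1$, then $b\le ca$ because $G$ is Lipschitz on the unit ball about $z$. If $a>1$, monotonicity of $G$ between $\Pi x$ and $z+w$, for any unit vector $w$, gives

$$w(G(x)-G(z))\le D+(\Pi x-z-w)(G(z)-G(z+w))\le D+ca.$$

In both cases $b\le c(s+a)$. Substitution in (3.3) completes the proof. $\square$

For $d=1$ this is the bound of Mangasarian and Shiau [12]. The implicit Lagrangian has a corresponding property.

**3.3 Theorem** Let the NCP be feasible, let $\alpha>1$ and let $\Omega\subset R^n$ be bounded. There is a constant $c$, depending on $F$, $\alpha$ and $\Omega$, such that

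$$\operatorname{dist}(x,\bar X)\le c\,M(x,\alpha)^{1/(2d)}\qquad\forall x\in\Omega.\tag{3.4}$$

**Proof** Let $v:=\min\{x,F(x)\}$ componentwise, and let $r:=\|v\|$. It is known that $M(x,\alpha)\ge(1-1/\alpha)r^2$ [11]. This inequality involves only the two vectors $x$ and $F(x)$, so it holds for every $F$. It therefore suffices to bound the distance by $cr^{1/d}$.

Keep the notation of the last proof. On $\Omega$ we have $s\le cr$ and $b\le ca$, so (3.3) gives

$$\operatorname{dist}(x,\bar X)\le c(r+a).\tag{3.5}$$

Let $y$ be the solution nearest to $x$, which lies in a bounded set. The vectors $x-v$ and $F(x)-v$ are nonnegative and orthogonal. Hence

$$(x-v-y)(F(x)-v-F(y))\le0,$$

and so $D(x,y)\le cr\|x-y\|$. Since $a$ is bounded, Theorem 2.2 and (3.5) yield $a^{d+1}\le cr(r+a)$. Thus either $a\le r$ or $a^d\le cr$. As $r$ is bounded, (3.5) gives the result. $\square$

**3.4 Remark** For $n=1$, odd $d$ and $F(x)=x^d$, the only solution is zero. For small $x>0$ we have $s(x)=x^{d+1}$, and $M(x,\alpha)$ is a constant multiple of $x^{2d}$. The exponents in (1.4) and (3.4) therefore cannot be improved for odd $d$. The example $F(x)=1$ shows that the linear term in (1.4) is needed.

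## 4. Solution in Polynomial Time

In this section the algorithm is given $n$, $d$, $L$ and a routine that evaluates a mapping $F$ of size $L$ at rational points. It does not need the monomials of $F$. Time means the number of evaluations plus the number of bit operations. Tolerances are negative powers of two.

We first record how the ellipsoid method applies once a radius is available. The argument is the accuracy certificate technique of [15], and is included so that the paper can be checked on its own.

**4.1 Lemma** Let $F$ have size $L$ and be monotone on $R^n_+$. Given an integer $N\ge1$ and a tolerance $\eta$, one can compute a rational $\tilde x\ge0$, in time polynomial in $L$, $\log N$ and $\log(1/\eta)$, with the following property. If the NCP has a solution $\bar x$ with $\|\bar x\|_\infty\le N-1$, then $s(\tilde x)\le2\eta$.

**Proof** Let $X:=[0,N]^n$. Let $\Lambda$ be a positive integer of polynomial length that bounds both $\|F\|$ and the Lipschitz constant of $F$ on $X$. Put $\delta:=\eta^2/(1+\Lambda nN^2)^2$.

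Run the central-cut ellipsoid method in its rounded form [7, Theorem 3.2.1], starting from a ball that contains $X$. At a center outside $X$, cut with a violated bound. At a center $y^k\in X$, return $y^k$ if $F(y^k)=0$, and otherwise cut with $F(y^k)(x-y^k)\le0$. In polynomial time, the points of $X$ that satisfy all cuts are enclosed in an ellipsoid of volume less than $(\delta/(\Lambda\sqrt n))^n$.

Every $x\in X$ then satisfies $F(y^k)(y^k-x)\le\delta$ for some $k$. Otherwise a cube in $X$ with vertex $x$ and side $\delta/(\Lambda\sqrt n)$ would satisfy all cuts. By linear programming duality there are weights $\lambda_k\ge0$ with sum one, computable in polynomial time, such that

$$\sum_k\lambda_kF(y^k)(y^k-x)\le\delta\qquad\forall x\in X.$$

Let $\tilde x:=\sum\lambda_ky^k$. Monotonicity gives $F(x)(\tilde x-x)\le\delta$ for all $x\in X$. Taking $x=\tilde x+\sqrt\delta\,(y-\tilde x)$ with $y\in X$, we get

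$$F(\tilde x)(\tilde x-y)\le\sqrt\delta\,(1+\Lambda nN^2)=\eta.$$

Maximization over $y\in X$ yields

$$\tilde xF(\tilde x)+N\|(-F(\tilde x))_+\|_1\le\eta.\tag{4.1}$$

The left side is the exact penalty function of [13, Theorem 3.1]. As in that theorem, $D(\tilde x,\bar x)\ge0$ implies

$$\tilde xF(\tilde x)\ge-(N-1)\|(-F(\tilde x))_+\|_1.$$

Hence $\|(-F(\tilde x))_+\|_1\le\eta$. Also $\tilde xF(\tilde x)\le\eta$ by (4.1). $\square$

**4.2 Theorem** Let $F$ have size $L$ and be monotone on $R^n$. In time polynomial in $L$ and $\log(1/\varepsilon)$, a deterministic algorithm decides whether the NCP is solvable and, if it is, returns a rational $\tilde x\ge0$ with $\operatorname{dist}(\tilde x,\bar X)\le\varepsilon$.

**Proof** Let $C:=2^{p(L)}$ exceed the constants of Theorems 3.1 and 3.2, where $p$ is a universal polynomial with positive integer coefficients. Apply Lemma 4.1 with

$$N:=C+1,\qquad 2\eta:=\big(\varepsilon/(2C)\big)^{d+1}.$$

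If the NCP is solvable, it has a solution of norm at most $C$. Then $s(\tilde x)\le2\eta$, and (1.4) gives $\operatorname{dist}(\tilde x,\bar X)\le\varepsilon$. If it is not solvable, then $s(\tilde x)\ge1/C>2\eta$. Comparing the rational numbers $s(\tilde x)^2$ and $4\eta^2$ decides which case holds. $\square$

**4.3 Corollary** Let $F$ be as in Theorem 4.2, and let $X=\{x\mid Ax\ge b\}$ with $A,b$ integral. Consider the problem of finding $x\in X$ with $F(x)(y-x)\ge0$ for all $y\in X$. Its solvability can be decided, and a solution approximated within distance $\varepsilon$, in time polynomial in $L$, the length of $(A,b)$ and $\log(1/\varepsilon)$.

**Proof** Write $x=x'-x''$ and apply Theorem 4.2, with tolerance $\varepsilon/2$, to

$$(x',x'',u)\mapsto\big(F(x)-A^Tu,\ \ A^Tu-F(x),\ \ Ax-b\big).$$

This mapping has polynomial size and is monotone on the whole space. By linear programming duality, the solutions of its NCP map onto the solutions of the stated problem. $\square$

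The corollary covers monotone polynomial equations, minimization of a convex polynomial over a polyhedron, and saddle points over polyhedra of polynomials that are convex-concave on the whole space.

## 5. A Dual to the Problem Monotone on the Orthant

We now assume monotonicity on $R^n_+$ only. The following familiar examples show what is lost.

**5.1 Example** If the components of $g$ are concave quadratics and $p$ is a constant vector, then

$$F(x,u):=\big(p-\nabla g(x)^Tu,\ g(x)\big)$$

is monotone on the orthant. For $p=0$, its NCP is solvable exactly when $g(x)\ge0$ for some $x\ge0$.

(i) For $p=1$ and $g(x)=-(x-1)^2$, the problem is feasible but not solvable [14].

(ii) Let $p=0$ and $g=(x_2-x_1^2,\dots,x_m-x_{m-1}^2,-x_m)$. The point $u=0$, $x_i=t^{2^{i-1}}$ with $t>0$ has residual $t^{2^{m-1}}$, and its distance from $\bar X$ is at least $t$. Compare [19].

(iii) Let $p=0$ and $g=(x_1-3,x_2-x_1^2,\dots,x_m-x_{m-1}^2)$, with $m\ge2$. The problem is solvable, but every point with residual at most one has $x_m>2^{2^{m-2}}$. This is Khachiyan's example; see [18].

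(iv) Let $p=0$ and $g=(a_1-x_1^2,\dots,a_m-x_m^2,\ ex-b)$, with positive integers $a_i$ and $b$. Solvability means $\sum\sqrt{a_i}\ge b$, so deciding it exactly includes the sum of square roots problem.

Theorem 2.1(i) finds concave constraints of this kind inside an arbitrary $F$. Define the possibly empty polytope

$$\Delta:=\{h\mid h\ge0,\ eh=1,\ Qh=0\}.\tag{5.1}$$

Every feasible point satisfies the concave inequalities $hF(x)\ge0$, $h\in\Delta$. Conversely, strict consistency of these inequalities suffices for solvability.

**5.2 Theorem** Let the polynomial mapping $F$ be monotone on $R^n_+$. Suppose that $\hat x\ge0$, $0<\delta\le1$, and $hF(\hat x)\ge\delta$ for all $h\in\Delta$. Then the NCP has a solution $x$ with

$$ex<N:=\big(c(1+\|\hat x\|)^d/\delta\big)^{2d+2}.$$

**Proof** The variational inequality for $F$ on the compact convex set $X:=\{x\ge0\mid ex\le N\}$ has a solution $x$ [5]. If $ex<N$, then $x$ solves the NCP. Suppose that $ex=N$, and put $h:=x/N$. By monotonicity,

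$$hF(y)\le yF(y)/N\qquad\forall y\in X.\tag{5.2}$$

Let $T:=(c_1(1+\|\hat x\|)^d/\delta)^2$, with $c_1\ge1$ to be chosen. Take the constant in $N$ large enough, relative to $c_1$, that the following hold:

- $\hat x\in X$ and $\hat xF(\hat x)/N<\delta/2$;
- $y\in X$ and $yF(y)\le N$ whenever $y\ge0$ and $ey\le n+T$.

For $z\in[0,1]^n$, the nondecreasing polynomial $t\mapsto hF(z+th)$ then lies between $-\|F(z)\|$ and 1 on $[0,T]$. By (1.6), $hS(z)h\le c/T$. Integration gives $hQh\le c/T$, and so $\|Qh\|\le c/\sqrt T$.

By Hoffman's bound there is a $u\ge0$ with $Qu=0$ and

$$\|u-h\|_1\le\beta:=c_2/\sqrt T,$$

where $c_2$ does not depend on $c_1$. The hypothesis gives $uF(\hat x)\ge\delta\,eu\ge\delta(1-\beta)$, and this includes the case $u=0$. Choose $c_1$ so that $\beta(1+\|F(\hat x)\|)\le\delta/2$. Then $hF(\hat x)\ge\delta/2$, which contradicts (5.2) at $y=\hat x$. $\square$

**5.3 Corollary** Let $F$ have size $L$ and be monotone on $R^n_+$. Suppose that $F$ is strictly monotone there, or that $S(x)$ is nonsingular at one point. Then the NCP is solvable, and a rational $\tilde x\ge0$ with $s(\tilde x)\le\varepsilon$ can be found in time polynomial in $L$ and $\log(1/\varepsilon)$.

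**Proof** By Theorem 2.1(i), any $h\in\Delta$ would satisfy $S(x)h=0$ for all $x$, and hence $D(h,0)=0$. So $\Delta$ is empty. Apply Theorem 5.2 with $\hat x=0$ and $\delta=1$, and then Lemma 4.1. $\square$

For the general case we introduce the dual problem

$$\tau^*:=\max_{h,\tau}\{\tau\mid h\in\Delta,\ \ hF(y)+\tau\le0\ \ \forall y\ge0\},\qquad\text{(DP)}\tag{5.3}$$

with $\tau^*=-\infty$ if it is infeasible. The set $\Delta$ is compact and convex, and $hF(y)$ is linear in $h$ and concave in $y\ge0$. The minimax theorem [17] therefore gives

$$-\tau^*=\min_{h\in\Delta}\ \sup_{y\ge0}\,hF(y)=\sup_{y\ge0}\ \min_{h\in\Delta}\,hF(y),\tag{5.4}$$

where a minimum over the empty set is $+\infty$.

**5.4 Duality Theorem** Let the polynomial mapping $F$ be monotone on $R^n_+$. The NCP for $F+\tau e$ is infeasible if $\tau<\tau^*$ and solvable if $\tau>\tau^*$.

**Proof** If $\tau<\tau^*$, some $h\in\Delta$ satisfies $h(F(y)+\tau e)<0$ for all $y\ge0$, which excludes feasibility. If $\tau>\tau^*$, then (5.4) gives an $\hat x\ge0$ with $\min_{h\in\Delta}h(F(\hat x)+\tau e)>0$. The shift does not change $\Delta$, so Theorem 5.2 applies. $\square$

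Chains like that of Example 5.1(iii) prevent us from simply confining $y$ in (5.4) to a ball of moderate radius. We show that this becomes possible after $\Delta$ is replaced by a suitable face. The procedure is a form of facial reduction [3]. The use of recession directions to discard constraints is also familiar from attainment proofs such as [2].

We state the result in a slightly more general form. Data are called *explicit* if all monomials and coefficients are listed. In that case $L$ bounds the length of the list, the dimensions and the degree $d$.

**5.5 Theorem** Let $Y$ be $R^n_+$ or $R^n$. Let the polynomial mapping $H:R^n\to R^m$ and the matrix $A$ be explicit and integral, and put

$$\Gamma:=\{h\in R^m\mid h\ge0,\ eh=1,\ Ah=0\}.$$

Suppose that $hH$ is concave on $Y$ for every $h\in\Gamma$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can decide whether

$$v:=\sup_{y\in Y}\ \min_{h\in\Gamma}\,hH(y)$$

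is finite and, if it is, compute it within $\varepsilon$.

**Proof** Assume that $\Gamma$ is nonempty, since otherwise $v=+\infty$. Put $\sigma(h):=\sup_{y\in Y}hH(y)$, so that $v=\min_\Gamma\sigma$ by the minimax theorem. For an index set $J$, let $\Gamma_J$ consist of the points of $\Gamma$ supported in $J$. Call $J$ *admissible* if $\Gamma_J$ contains every $h\in\Gamma$ with $\sigma(h)<\infty$, and also contains a point whose support is exactly $J$.

A point of largest support in a polytope of nonnegative vectors can be found by maximizing each coordinate and averaging the results. Applied to $\Gamma$, this gives a first admissible set.

*Step 1: Finding the face.* Given an admissible $J$, compute from the description of $\Gamma_J$ a point $h^J\in\Gamma_J$ with support $J$. Then compute

$$W:=\ker\int_{[0,1]^n}\nabla^2(h^JH)(z)\,dz.$$

For $h\in\Gamma_J$ and small $\delta>0$, the vector $h^J-\delta h$ is a positive multiple of a point of $\Gamma_J$. Hence, in the semidefinite order,

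$$0\preceq-\delta\nabla^2(hH)\preceq-\nabla^2(h^JH)\quad\text{on }Y.$$

As in Theorem 2.1(i), it follows that $\nabla^2(hH)(y)w=0$ for all $y\in R^n$ and $w\in W$. Thus

$$hH(y+w)=hH(y)+h\nabla H(0)w\qquad\forall h\in\Gamma_J,\ y\in R^n,\ w\in W.\tag{5.5}$$

By symmetry, every point of $\Gamma_J$ with support $J$ defines the same subspace $W$.

If $h\in\Gamma_J$ and $\sigma(h)<\infty$, then (5.5) forces $h\nabla H(0)w\le0$ for all $w\in W\cap Y$. By the Farkas lemma,

$$\nabla H(0)^Th+b\in W^\perp\quad\text{for some }b\in Y^*,\tag{5.6}$$

where the dual cone $Y^*$ is $R^n_+$ or $\{0\}$. This is a linear condition on $(h,b)$.

If no $h\in\Gamma_J$ satisfies (5.6), then $v=+\infty$. Otherwise compute a solution $(h^0,b)$ in which $h^0\in\Gamma_J$ has largest support. That support is admissible. If it is smaller than $J$, take it as the new $J$ and repeat. If it equals $J$, stop.

There are at most $m$ repetitions. Each starts afresh from the input and the index set $J$, so all numbers have uniformly polynomial length. At termination the minimax theorem gives

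$$v=\min_{\Gamma_J}\sigma=\sup_{y\in Y}\theta(y),\qquad\theta(y):=\min_{h\in\Gamma_J}hH(y).$$

*Step 2: Bounding the component in $W^\perp$.* Put $f(y):=-h^0H(y)-by$. By (5.5) and (5.6), $f$ is invariant under translations in $W$. It is therefore convex on the cone $Y+W$. Also $f\le-\theta$ on $Y$.

Take any $y\in Y$ with $\theta(y)\ge\theta(0)$, and let $y'$ be its projection onto $W^\perp$. Then $y'\in Y+W$ and $f(y')=f(y)\le c$. Suppose that $T:=\|y'\|>0$, and put $k:=y'/T$. For $z\in[0,1]^n$ and $0\le t\le T/2$, convexity gives

$$f(z)+t\nabla f(z)k\ \le\ f(z+tk)\ \le\ \tfrac12f(2z)+\tfrac12\max\{f(0),f(y')\}.$$

Thus $|f(z+tk)|\le c(1+T)$ on this interval. Applying (1.6) to the quadratic coefficient, we get

$$T^2\,k\nabla^2f(z)k\le c(1+T).$$

The integral of $\nabla^2f$ over the cube is a positive semidefinite rational matrix of polynomial length. Its kernel is $W$, because $h^0$ has support $J$. Fact (c) now gives $T^2\le c(1+T)$. Hence

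$$\|y'\|\le c,\qquad\theta(0)\le\theta(y)\le-f(y')\le c.\tag{5.7}$$

In particular $v$ is finite.

*Step 3: Bounding the component in $W$.* For the same $y$, consider the following linear system in $(w,\mu)$:

$$w\in W,\qquad y'+w\in Y,\qquad\big(H(y')+\nabla H(0)w-\theta(y)e+A^T\mu\big)_J\ge0.\tag{5.8}$$

For $w\in W$, (5.5) and the Farkas lemma show that the last condition holds for some $\mu$ exactly when $\theta(y'+w)\ge\theta(y)$. So (5.8) is consistent, with $w=y-y'$.

Its matrix is rational of polynomial length, and its right-hand side is moderate by (5.7). By Hoffman's bound it has a moderate solution. Consequently $v$ is the maximum of $\theta$ over $Y\cap[-N,N]^n$, for a moderate integer $N$ computable from $L$.

On this box $\theta$ is concave, with moderate values and a moderate Lipschitz constant. At a rational point, one linear program gives its value and a supergradient. The ellipsoid method [7, Chapter 4] therefore finds the maximum within $\varepsilon$ in polynomial time. $\square$

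**5.6 Corollary** Let the polynomial mapping $F$ be explicit, integral and monotone on $R^n_+$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can recognize that $\tau^*=-\infty$ or compute $\tau^*$ within $\varepsilon$. In particular, one can correctly assert either that the NCP for $F$ is infeasible, or that the NCP for $F+\varepsilon e$ is solvable.

**Proof** Apply Theorem 5.5 with $Y=R^n_+$, $H=F$ and $A=2(2d)!\,Q$, and use (5.4). An approximation within $\varepsilon/4$ establishes either $\tau^*>0$ or $\tau^*<\varepsilon$. Now use Theorem 5.4. $\square$

**5.7 Corollary** Let $f_1,\dots,f_m$ be explicit integer polynomials that are convex on $R^n$. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can recognize that $\inf_x\max_if_i(x)=-\infty$ or compute this infimum within $\varepsilon$.

**Proof** Take $Y=R^n$, $H=-(f_1,\dots,f_m)$ and $A=0$ in Theorem 5.5. $\square$

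The last two corollaries compute values, not points. Example 5.1(iii) shows that the corresponding points can be too long to write down in binary.

## 6. Concluding Remarks

For polynomial mappings that are monotone on $R^n$, the complementarity problem has an existence theorem, a global residual bound and a polynomial-time algorithm of the same kind as in the linear case. Approximation takes the place of exact solution, since solutions may be irrational. For monotonicity on the orthant, solvability is governed, except at the threshold itself, by concave constraints that can be read off from the kernel of one matrix.

Monotonicity is assumed throughout and is not tested by the algorithms. Testing it is NP-hard already for cubic gradient mappings [1]. The running times are polynomial in the degree rather than in its logarithm, and no claim of practical efficiency is made. We leave two questions.

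**6.1 Question:** For an explicit mapping that is monotone on the orthant, can solvability be decided exactly in polynomially many arithmetic operations and comparisons?

**6.2 Question:** For a mapping that is strictly monotone on the orthant, can the small residual of Corollary 5.3 be replaced by a small distance to the solution, still in polynomial time?
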